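\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Div}{\mathbb{D}}

\title{A Direct Privacy Proof for Top-$k$ Selection with Adaptive $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the guarantee of Zhu and Wang for \textsc{StableTopK}: it is $\delta_t$-approximate $\rho$-zCDP, and it returns the exact top-$k$ set with high probability when the chosen gap is large. The proof discards the outputs that only one of two neighboring datasets can produce. This multiplies the weight of each $k$ by the same factor on both datasets, after which the R\'enyi divergence can be bounded directly. No composition theorem, propose-test-release lemma or bounded-range theorem is invoked. We also prove their bound for Report-Noisy-Max with general noise by one application of H\"older's inequality. All constants are preserved except one. The $(\epsilon,\delta)$ form of their guarantee is false as printed, and we give a counterexample and prove the corrected form.
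\end{abstract}

\section{Introduction}

Private top-$k$ selection asks for the $k$ most popular candidates in a sensitive dataset. The \textsc{StableTopK} algorithm of \citet{zhu2022} lets the data determine $k$. It privately picks a position where the sorted counts have a large gap, tests that gap with Gaussian noise, and publishes the unordered top-$k$ set if the test passes. Their main theorem gives a privacy cost that depends neither on $k$ nor on the number of candidates.

Where is the difficulty in proving this? The test is private only after a rare event has been excluded. The probability of that event depends on $k$, so excluding it changes the distribution of the $k$ chosen in the first step. The existing proof leaves this interaction to a general composition theorem for approximate zero-concentrated differential privacy (zCDP).

For this algorithm the interaction can be written down exactly. Consider the neighboring histograms
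\[
(9,4,4,0)\qquad\text{and}\qquad(9,4,5,0),
\]
with ties broken by index. Their top-$k$ sets differ only at $k=2$, where the gaps are $0$ and $1$. The test rounds both gaps up to $1$, so it passes with the same probability on both inputs. Excluding the outputs of size $2$ therefore multiplies the weight of $k=2$ by a common factor. This is merely a change of the algorithm's regularizer, which is arbitrary anyway. The same happens for every pair of neighbors.

This note makes three contributions.
\begin{enumerate}
\itemsep0em
\item We turn this observation into a direct proof of the main theorem of \citet[Theorem 11]{zhu2022}; see Theorem~\ref{thm:main}. The event on which we condition is an explicit set of outputs.
\item We give a one-paragraph proof of their theorem on Report-Noisy-Max (RNM) with general noise (their Theorem 8); see Theorem~\ref{thm:rnm}. The two proofs are independent.
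\item We correct one constant. Their main theorem also states $(\epsilon,\delta+\delta_t)$-DP with $\epsilon=\rho+\sqrt{2\rho\log(1/\delta)}$, whereas the conversion rule in their proof yields $\epsilon=\rho+2\sqrt{\rho\log(1/\delta)}$. We prove the latter, and show in Appendix~\ref{sec:constant} that the former is false in general.
\end{enumerate}

\noindent\textbf{Related work and novelty.}
\textsc{StableTopK} combines the exponential mechanism \citep{mcsherry2007} with propose-test-release (PTR) \citep{dwork2009}. \citet{zhu2022} analyze the first part by the bounded-range theorem of \citet{cesar2021} and the second by a separate lemma. They join the two by a composition rule modeled on \citet{bun2016}. The algorithm was later adopted by \citet{wu2024} and \citet{tang2026}, and the proof in the latter paper follows the same route. We know of no earlier proof that avoids approximate composition.

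Several of our ingredients are known. Restricting to the outputs common to two neighbors appears in \citet{durfee2019} and is made into a general method by \citet[Lemma 3.1]{rogers2023}. That method leaves the conditional divergence to be bounded for each algorithm. Our variance estimate is the usual proof of Hoeffding's lemma, which \citet{rogers2021} applied to the exponential mechanism. Completing the square for Gaussians and the conversion to $(\epsilon,\delta)$-DP are standard \citep{bun2016,mironov2017}. For RNM, shifting the winner's noise is classical \citep[Claim 3.9]{dwork2014} and is also used by Zhu and Wang; we combine it with the probability-preservation inequality of \citet[Proposition 10]{mironov2017}. What we add is the observation that conditioning \textsc{StableTopK} reweights $k$ identically on both neighbors, and the resulting single calculation for the whole algorithm.

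\section{Preliminary}

There are $m\ge2$ candidates, and each user votes for any subset of them. Let $h_j$ be the number of votes for candidate $j$ in the dataset $D$. Two datasets are \emph{neighbors} if one is obtained from the other by adding a user. Sort the counts as $h_{(1)}\ge\dots\ge h_{(m)}$, breaking ties by a fixed rule. For $k\in[m-1]$, let $S_k$ be the unordered set of the first $k$ candidates and let $q_k=h_{(k)}-h_{(k+1)}$.

\noindent\textbf{Symbols and notations.}
A prime marks a quantity computed from a neighbor $D'$, except in the second derivative $\psi''$. The standard normal density and distribution function are $\phi$ and $\Phi$. We use the tail bound $\Phi(-t)\le e^{-t^2/2}$ for $t\ge0$. For distributions $P,Q$ with densities $f,g$, the R\'enyi divergence of order $\alpha>1$ is
\[
\Div_\alpha(P\|Q)=\frac1{\alpha-1}\log\int f^\alpha g^{1-\alpha},
\]
and order $1$ is defined by the limit $\alpha\downarrow1$.

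\begin{definition}[Privacy notions; \citealp{dwork2014,mironov2017,bun2016}]
Each of the following conditions on an algorithm $\cM$ is required for all neighbors $D,D'$.
\begin{itemize}
\itemsep0em
\item $(\epsilon,\delta)$-DP: $\Pr[\cM(D)\in\cO]\le e^\epsilon\Pr[\cM(D')\in\cO]+\delta$ for every set $\cO$ of outputs.
\item $(\alpha,\epsilon)$-RDP: $\Div_\alpha(\cM(D)\|\cM(D'))\le\epsilon$.
\item $\delta$-approximate $\rho$-zCDP: there are events $E$ for $\cM(D)$ and $E'$ for $\cM(D')$, each of probability at least $1-\delta$, such that $\Div_\alpha\big(\cM(D)|E\,\big\|\,\cM(D')|E'\big)\le\alpha\rho$ for all $\alpha\ge1$.
\end{itemize}
\end{definition}

We need one fact about R\'enyi divergence. If $\Div_\alpha(P\|Q)$ is finite, H\"older's inequality gives, for every event $A$,
\begin{equation}\label{eq:holder}
P(A)^\alpha\;\le\;Q(A)^{\alpha-1}\int_A f^\alpha g^{1-\alpha}\;\le\;\big(e^{\Div_\alpha(P\|Q)}Q(A)\big)^{\alpha-1}.
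\end{equation}
Applying the first inequality to each level set of a finite-valued function shows that the function cannot increase $\Div_\alpha$. This is \emph{post-processing}.

\section{Methods}

Section~\ref{sec:choose} treats the gaps and the choice of $k$. Section~\ref{sec:main} proves the main theorem.

\subsection{Choosing $k$ privately}\label{sec:choose}

The following lemma contains everything we use about the data.

\begin{lemma}\label{lem:gap}
For neighbors $D,D'$ and every $k\in[m-1]$, we have $|q_k-q'_k|\le1$. If $S_k\ne S'_k$, then $q_k\le1$ and $q'_k\le1$.
\end{lemma}
\begin{proof}
All counts move in the same direction, each by at most $1$, so every difference $h_i-h_j$ moves by at most $1$. Hence so does
\[
q_k=\max_{|S|=k}\ \min_{i\in S,\,j\notin S}(h_i-h_j).
\]
If $q_k>1$, the differences with $i\in S_k$ and $j\notin S_k$ stay positive, so $S'_k=S_k$. The same holds with $D$ and $D'$ exchanged.
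\end{proof}

Given a data-independent regularizer $r:[m-1]\to\mathbb R$ and a scale $\sigma>0$, Zhu and Wang choose
\begin{equation}\label{eq:choose}
K=\operatorname*{argmax}_{k\in[m-1]}\ \{q_k+r(k)+\sigma G_k\},
\end{equation}
where the $G_k$ are independent standard Gumbel variables; that is, the $e^{-G_k}$ are exponential with rate $1$. Put $u_k=(q_k+r(k))/\sigma$. Then $K$ indexes the smallest of the independent exponential variables $e^{-u_k-G_k}$, whose rates are $e^{u_k}$. This gives the familiar formula
\begin{equation}\label{eq:law}
\Pr[K=k]\propto e^{u_k}.
\end{equation}
Hard constraints $r(k)=-\infty$ are also allowed: omit those indices throughout.

\noindent\textbf{RNM with general noise.}
The next theorem covers other noise distributions in \eqref{eq:choose}. By Lemma~\ref{lem:gap} it applies to the scores $q_k+r(k)$.

\begin{theorem}[{\citealp[Theorem 8]{zhu2022}}]\label{thm:rnm}
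Let $\alpha>1$, and suppose that adding noise with law $\nu$ is $(\alpha,\epsilon_g(\alpha))$-RDP for scalar queries of sensitivity $2$. Take at most $m$ scores, each changing by at most $1$ between neighbors. Add independent noise with law $\nu$ to each, and report the index of the largest, breaking ties by index. This mechanism is $\big(\alpha,\ \epsilon_g(\alpha)+\frac{\log m}{\alpha-1}\big)$-RDP.
\end{theorem}
\begin{proof}
Let $\xi$ be the noise vector, $\mathbf e_i$ the $i$th unit vector, and $p_i,p'_i$ the probabilities of reporting $i$. Let $A_i$ be the set of noise vectors for which $i$ wins on $D'$. Score differences move by at most $2$, so if $i$ wins on $D$ with noise $\xi$, it wins on $D'$ with noise $\xi+2\mathbf e_i$. Thus
\[
p_i\le\Pr[\xi+2\mathbf e_i\in A_i],\qquad p'_i=\Pr[\xi\in A_i].
\]
Only one independent coordinate is shifted, so $\Div_\alpha(\xi+2\mathbf e_i\|\xi)\le\epsilon_g(\alpha)$. By \eqref{eq:holder}, $p_i^\alpha\le(e^{\epsilon_g(\alpha)}p'_i)^{\alpha-1}$. Hence $\sum_i p_i^\alpha(p'_i)^{1-\alpha}\le m\,e^{(\alpha-1)\epsilon_g(\alpha)}$.
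\end{proof}

For $\nu=\cN(0,\sigma^2)$ we have $\epsilon_g(\alpha)=2\alpha/\sigma^2$, which recovers their bound for Gaussian RNM.

\subsection{Stable top-$k$ selection with adaptive $k$}\label{sec:main}

\begin{algorithm}[h]
\caption{\textsc{StableTopK} \citep{zhu2022}}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} counts $h$, regularizer $r$, parameters $\rho>0$ and $\delta_t\in(0,1)$.
\STATE Let $\sigma=1/\sqrt\rho$ and $\tau=\sqrt{2\log(1/\delta_t)}$.
\STATE Draw $K$ by \eqref{eq:choose}, and independently draw $Z\sim\cN(0,1)$.
\STATE \textbf{Return} $S_K$ if $\max\{1,q_K\}+\sigma Z-\sigma\tau>1$, and $\perp$ otherwise.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{\citealp[Theorem 11]{zhu2022}}, with the constant in (ii) corrected]\label{thm:main}
For every regularizer $r$, Algorithm~\ref{alg:main} has the following properties.
\begin{enumerate}
\itemsep0em
\item[(i)] It is $\delta_t$-approximate $\rho$-zCDP.
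\item[(ii)] It is $\big(\rho+2\sqrt{\rho\log(1/\delta)},\ \delta+\delta_t\big)$-DP for every $\delta\in(0,1)$.
\item[(iii)] If $q_k>1+2\sqrt{2\log(1/\delta_t)/\rho}$, then given $K=k$ it returns $S_k$ with probability at least $1-\delta_t$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $v_k=\sqrt\rho\,\max\{q_k-1,0\}$ and $Y=v_K+Z$. The algorithm returns $S_K$ exactly when $Y>\tau$. By \eqref{eq:law}, the density of $(K,Y)$ is proportional to $e^{u_k}\phi(y-v_k)$.

\emph{(i)} Fix neighbors $D,D'$ and let $B=\{k:S_k\ne S'_k\}$. By Lemma~\ref{lem:gap},
\[
|u_k-u'_k|\le\sqrt\rho\ \text{ and }\ |v_k-v'_k|\le\sqrt\rho\ \text{ for all }k,\qquad v_k=v'_k=0\ \text{ for }k\in B.
\]
Let $E=\{K\notin B\text{ or }Y\le\tau\}$. On either dataset, $E$ fails with probability at most $\Phi(-\tau)\le\delta_t$. On $E$, the output is the same function of $(K,Y)$ for both datasets. By post-processing, it suffices to compare the two laws of $(K,Y)$ given $E$.

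For $s\in\mathbb R$ let $(u(s),v(s))=s(u,v)+(1-s)(u',v')$, and define
\[
f_s(k,y)=e^{u_k(s)}\phi\big(y-v_k(s)\big),\qquad \psi(s)=\log\int_E f_s,
\]
where the integral includes the sum over $k$. The two conditional densities are $e^{-\psi(1)}f_1$ and $e^{-\psi(0)}f_0$. Since $v_k(s)=0$ for $k\in B$, integrating out $y$ leaves factors that do not depend on $s$:
\begin{equation}\label{eq:key}
\psi(s)=\log\sum_k c_k\,e^{u_k(s)},\qquad
c_k=\begin{cases}\Phi(\tau)&k\in B,\\ 1&k\notin B.\end{cases}
\end{equation}
Thus $\psi''(s)$ is the variance of $u_k-u'_k$ under weights proportional to $c_ke^{u_k(s)}$, and so is at most $\rho$. For $\alpha>1$, concavity of $\psi(s)-\rho s^2/2$ at the points $0<1<\alpha$ gives
\[
\psi(\alpha)-\alpha\psi(1)+(\alpha-1)\psi(0)\le\alpha(\alpha-1)\rho/2 .
\]
Completing the square gives
\[
f_1^\alpha f_0^{1-\alpha}=e^{\alpha(\alpha-1)(v_k-v'_k)^2/2}f_\alpha\le e^{\alpha(\alpha-1)\rho/2}f_\alpha .
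\]
Therefore
\[
\int_E\big(e^{-\psi(1)}f_1\big)^\alpha\big(e^{-\psi(0)}f_0\big)^{1-\alpha}
\le e^{\alpha(\alpha-1)\rho/2}\,e^{\psi(\alpha)-\alpha\psi(1)+(\alpha-1)\psi(0)}
\le e^{\alpha(\alpha-1)\rho}.
\]
So the divergence of order $\alpha$ is at most $\alpha\rho$. Order $1$ follows by taking the limit.

\emph{(ii)} This is the standard conversion. Take $\alpha=1+\sqrt{\log(1/\delta)/\rho}$, so that
\[
\epsilon:=\alpha\rho+\frac{\log(1/\delta)}{\alpha-1}=\rho+2\sqrt{\rho\log(1/\delta)}.
\]
Let $a$ and $b$ be the probabilities of an output in $\cO$, given $E$, on $D$ and $D'$. By (i) and \eqref{eq:holder}, $a^\alpha\le(e^{\alpha\rho}b)^{\alpha-1}$, so either $a\le\delta$ or $a\le e^\epsilon b$. As $E$ has probability at least $1-\delta_t$ on both datasets,
\[
\Pr[\cM(D)\in\cO]\le1-(1-\delta_t)(1-a)\le\delta_t+\delta+e^\epsilon(1-\delta_t)b\le\delta_t+\delta+e^\epsilon\Pr[\cM(D')\in\cO].
\]

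\emph{(iii)} The hypothesis says $v_k>2\tau$, so $\Pr[Y\le\tau\mid K=k]\le\Phi(-\tau)\le\delta_t$.
\end{proof}

\noindent\textbf{Comparison with the earlier proof.}
The proof of (i) by Zhu and Wang rests on four privacy results: the bounded-range theorem, the RDP of the Gaussian mechanism, their two-case PTR lemma (Lemma 18), and adaptive composition for approximate RDP (Lemma 16, stated there without proof). Here the event $E$ and identity \eqref{eq:key} replace the last two. The first two reduce to a second derivative and a completed square for the one family $f_s$. Identity \eqref{eq:key} is the change of regularizer described in the introduction: given $E$, the index $K$ has the law \eqref{eq:law} with $r(k)$ replaced by $r(k)+\sigma\log c_k$, on both datasets.

\noindent\textbf{Which outputs are discarded?}
The event $E$ fails exactly when the algorithm publishes a set that it could not have published on the other dataset. So $E$ depends on the output alone, with no reference to hidden randomness. It is also the largest possible choice, since retaining any such output would make the divergence infinite in one direction.

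\section{Conclusion}

The privacy of \textsc{StableTopK} rests on one property of its test: wherever two neighbors have different top-$k$ sets, the test statistic has the same law on both. Removing the revealing outputs then only changes the regularizer, and one elementary calculation gives the approximate zCDP bound with the original constants.

\appendix
\section{The constant in the conversion to $(\epsilon,\delta)$-DP}\label{sec:constant}

This appendix is not used in the proofs above. It shows that the printed $(\epsilon,\delta)$ bound cannot be proved, and that its square-root term can be kept if the additive term is changed.

\begin{proposition}\label{prop:false}
Let $m=3$, $r=0$, $\rho=1$ and $0<\delta=\delta_t\le e^{-32}$. Then Algorithm~\ref{alg:main} is not $\big(\rho+\sqrt{2\rho\log(1/\delta)},\ \delta+\delta_t\big)$-DP.
\end{proposition}
\begin{proof}
Here $\delta=e^{-\tau^2/2}$ with $\tau\ge8$, and the claimed $\epsilon$ is $1+\tau$. Take the neighboring histograms $h=(5,3,0)$ and $h'=(5,4,0)$, whose gaps are $(2,3)$ and $(1,4)$. The probabilities of the output $\{1\}$ are, respectively,
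\[
a=\frac{\Phi(1-\tau)}{1+e},\qquad b=\frac{\Phi(-\tau)}{1+e^3}.
\]
For $y\ge\tau$ we have $\phi(y)\le e^{1/2-\tau}\phi(y-1)$. Integrating gives $\Phi(-\tau)\le e^{1/2-\tau}\Phi(1-\tau)$, so
\[
\frac{e^\epsilon b}{a}\le\frac{e^{3/2}(1+e)}{1+e^3}<\frac45 .
\]
Since $1+e<4$, it follows that $a-e^\epsilon b>\Phi(1-\tau)/20$. The Mills-ratio bound gives $\Phi(-x)\ge\frac{x}{1+x^2}\phi(x)\ge\frac{\phi(x)}{1+x}$ for $x\ge1$. With $x=\tau-1$,
\[
a-e^\epsilon b>\frac{e^{\tau-1/2}}{20\sqrt{2\pi}\,\tau}\,\delta .
\]
The factor in front of $\delta$ exceeds $4$ at $\tau=8$ and increases with $\tau$. Hence $a>e^\epsilon b+\delta+\delta_t$.
\end{proof}

\begin{proposition}
For every $\delta\in(0,1)$, Algorithm~\ref{alg:main} is $(\epsilon,\delta+\delta_t)$-DP with
\[
\epsilon=\rho/2+2\sqrt\rho+\sqrt{2\rho\log(1/\delta)}.
\]
In particular, the printed bound does hold when $\rho\ge16$.
\end{proposition}
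\begin{proof}
Keep the notation of the proof of Theorem~\ref{thm:main}, and let $\pi,\pi'$ be the laws of $K$ on $D,D'$. On input $D$, the log-ratio of the two unconditioned densities at $(K,Y)$ is
\[
\log\frac{\pi_K}{\pi'_K}+\frac{(v_K-v'_K)^2}{2}+(v_K-v'_K)Z .
\]
The first term is at most $2\sqrt\rho$, because each weight in \eqref{eq:law} and their sum change by a factor of at most $e^{\sqrt\rho}$. The second is at most $\rho/2$. Given $K$, the third is a centered Gaussian of variance at most $\rho$, so it exceeds $\sqrt{2\rho\log(1/\delta)}$ with probability at most $\delta$. Thus, outside an event of probability at most $\delta+\delta_t$, the density ratio is at most $e^\epsilon$ and $E$ holds. On $E$ the two datasets map $(K,Y)$ to the same output, and the claim follows.
\end{proof}

\end{document}
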